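# Delaying observations to mitigate model error: a sharp waiting time for Bayesian source inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the amplitude of a source in an advection-diffusion equation is inferred with a model that omits the initial condition, then the likelihood is misspecified. A known remedy is to choose an observation operator that annihilates the model error. We ask whether one can instead keep plain concentration measurements and start them after a delay $t_0$. For measurements on an open set, and under a controllability condition, any positive delay makes the misspecified posterior consistent for smooth averages of the amplitude over the observation window. Valid uncertainty quantification requires more. For a reversible, nondegenerate medium with diffusivity $\kappa$, observed on the whole planar domain $\mathcal D$, we find the exact small noise exponent of the bias. Credible intervals are asymptotically valid for every initial condition if $t_0$ exceeds
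$$t_*=\frac{|\mathcal D|}{4\pi\kappa}\operatorname{arcosh}\big(2+\sqrt5\big),$$
and their coverage can tend to zero if $t_0<t_*$. In one dimension every delay suffices, and in three or more dimensions none does.

## 1 Introduction

Bayesian inverse problems are often solved with an approximate model $\mathcal M$ in place of the best model $\mathcal M^\dagger$ that generates the data. Cvetković, Lie, Bansal and Veroy [6] bound the Kullback–Leibler (KL) divergence between the resulting 'approximate' and 'best' posteriors in terms of $\mathcal O\delta^\dagger$. Here $\mathcal O$ is the observation operator and $\delta^\dagger=\mathcal M^\dagger-\mathcal M$ is the model error. They propose to choose $\mathcal O$ so that $\mathcal O\delta^\dagger=0$.

Their example is the inference of the amplitude $\theta$ in
$$(\partial_t+\mathcal L)w=s(x)\theta(t)\ \text{ in }\mathcal D\times(0,T),\qquad \partial_nw=0\ \text{ on }\partial\mathcal D,\qquad w(\cdot,0)=b,\tag{1.1}$$
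where $\mathcal L=-\kappa\Delta+v\cdot\nabla$. The approximate model replaces the unknown $b$ by zero. In their experiments, measurements of $w$ give a biased and overconfident posterior, and both defects grow with the signal-to-noise ratio. Measurements of $(\partial_t+\mathcal L)w$ remove the model error, but are hard to make.

One feature of these experiments plays no part in their analysis of model error: the model starts at time $0$, but the observations start at time $0.1$. During this gap, the posterior is free to invent a source that produces the missing concentration. This suggests a question. *Can one measure $w$, ignore $b$, and still infer $\theta$ correctly on the observation window, just by waiting? If so, how long must one wait?*

Waiting does not make the model error negligible. Constants are steady states of the homogeneous equation, and for a fixed delay the ratio of the model error to the noise level $\sigma$ diverges as $\sigma\to0$.

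**Contributions.** We first show that after any positive delay the approximate posterior mean finds, by itself, the optimal observation that annihilates the model error (Proposition 2.2). This holds for general advection fields and observation regions, under a controllability condition.

Our main result, Theorem 2.4, gives the exact speed of this correction for a reversible planar medium observed in full. The worst-case bias is $\sigma^{\alpha+\beta+o(1)}$, where
$$\alpha=\frac2\pi\arcsin X,\qquad\beta=\frac2\pi\arcsin X^2,\qquad X=\tanh\frac{2\pi\kappa t_0}{|\mathcal D|}.\tag{1.2}$$
The posterior standard deviation has order $\sigma$. Calibration is therefore decided by the sign of $\alpha+\beta-1$, which changes at $t_0=t_*$. Within our assumptions, $t_*$ does not depend on the shape of the domain, the source profile, the smoothness of the prior, the length of the observation window, or the quantity of interest. Proposition 2.8 treats the other dimensions and the case of no delay.

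### 1.1 Overview of related work

The danger of ignoring model error is illustrated in [1]. The usual remedies modify the inference. One can put a prior on the error [10], absorb it into the noise [9, 17], or project it out of the data [2, 6]. We study the unmodified posterior.

Bernstein–von Mises theorems for linear functionals in well-specified linear inverse problems are proved in [12, 14]. Under misspecification, credible sets are in general not confidence sets [11]. The work [18] proves posterior contraction in nonlinear inverse problems with sufficiently small model error, and [16] treats surrogate error by generalised Bayesian inference. In our setting the model error is fixed while the noise vanishes.

It is a known principle of semiparametric statistics that bias is bounded by a product of two approximation errors, one for the nuisance parameter and one for the least favourable direction; see [3] for Gaussian priors. The sum $\alpha+\beta$ is an instance of this principle. Our work consists in computing both errors and proving that their product is attained.

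Control by a scalar amplitude is classical. Approximate controllability is characterised in [7]. Null controllability holds in one dimension for suitable profiles [8], and fails in higher dimensions because of Müntz's theorem; see [4, Theorem 2.79]. These qualitative results do not determine the coverage of credible intervals in the plane. We borrow the use of canonical products with Gevrey multipliers from Müntz theory [8, 13]. The role of harmonic measure in the conditioning of analytic continuation is also classical; see [15, 19].

### 1.2 Outline

Section 2 states the results and reduces them to a proposition on Dirichlet series. Section 3 verifies the assumptions in an example, and Section 4 concludes. Appendix A contains the main technical lemma. Appendix B contains the deferred proofs.

### 1.3 Notation

Constants $C$ do not depend on $\sigma$, and all limits are taken as $\sigma\to0$. We write $x_\sigma\le\sigma^{a-o(1)}$ if, for every $\epsilon>0$, $x_\sigma\le\sigma^{a-\epsilon}$ for all small $\sigma$. Lower bounds and equalities are read in the same way.

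Functions on $[0,\infty)$ are extended by zero, and $*$ denotes convolution. We write $\hat p(z)=\int e^{-zt}p(t)\,dt$, and use the same symbol for the meromorphic continuation. The open unit disc is $\mathbb D$, and $x_-=\max\{-x,0\}$.

## 2 Effect of a delay on the approximate posterior

Let $\mathcal D\subset\mathbb R^d$ be a bounded, connected Lipschitz domain. Let $\kappa>0$, $v\in C^1(\overline{\mathcal D})$ and $V\in C^\infty(\overline{\mathcal D})$. Put $\mathcal X=L^2(\mathcal D,e^{-V}dx)$, where the weight represents the density of sensors. With Neumann boundary conditions, $S(t)=e^{-t\mathcal L}$ is an analytic semigroup on $\mathcal X$. For $s,b\in\mathcal X$, the solution of (1.1) is $\mathcal M\theta+\delta_b$, where
$$\mathcal M\theta(t)=\int_0^tS(t-t')s\,\theta(t')\,dt',\qquad\delta_b(t)=S(t)b .$$

Fix a window $I=(t_0,T)$ of length $\tau$, and an open set $\mathcal D_0\subset\mathcal D$ on which $s$ is not almost everywhere zero. Let $\mathcal O$ be restriction to $\mathcal D_0\times I$, with values in $\mathcal Y=L^2(\mathcal D_0\times I,e^{-V}dx\,dt)$. The data are
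$$Y=\mathcal O(\mathcal M\theta^\dagger+\delta_b)+\sigma W,$$
where $W$ is white noise on $\mathcal Y$. This is the continuum version of the basic observation operator of [6].

The prior is a Gaussian measure on $L^2(0,T)$ with mean $m_\theta$ and Cameron–Martin space $\mathbb H$. We assume that, for some integer $m$, the Sobolev space $H^m(0,T)$ embeds continuously in $\mathbb H$ and contains $\theta^\dagger-m_\theta$. This covers Matérn priors with smooth $\theta^\dagger$ and $m_\theta$. Write $A=\mathcal O\mathcal M$, and let $A^*$ be the adjoint of $A:\mathbb H\to\mathcal Y$.

The approximate posterior is computed with $b=0$, and the best posterior with the true $b$. The quantity of interest is
$$\ell(\theta)=\int_Ig\,\theta\,dt,$$
where $g\ne0$ and the $2\tau$-periodic extension of $g$ that is odd about $t_0$ is smooth. For example, $g$ may belong to $C_c^\infty(I)$, or $\ell$ may be a Fourier sine coefficient on $I$.

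Let $\pi^{\rm A}$ and $\pi^\dagger$ be the laws of $\ell(\theta)$ under the two posteriors. Let $\Delta_\sigma(b)$ be the mean of $\pi^{\rm A}$ minus that of $\pi^\dagger$, and define the worst-case bias
$$\mathcal B_\sigma=\sup_{\|b\|\le1}|\Delta_\sigma(b)| .$$

### 2.1 Consistency of the approximate posterior

Call $\nu\in\mathcal Y$ an *annihilating filter* if
$$\langle\nu,\mathcal O(\mathcal M\theta+\delta_b)\rangle=\ell(\theta)\qquad\text{for all }\theta,b.\tag{2.1}$$
Such filters exist. Take $\varphi\in C_c^\infty(\mathcal D_0)$ with $\int\varphi s\,dx=1$, and integrate by parts in $\iint g\varphi\,(\partial_t+\mathcal L)w\,dx\,dt$. This filter is an average of the PDE observation operator of [6].

**Lemma 2.1.** *Let $\nu$ be an annihilating filter, $r=\sigma^2(AA^*+\sigma^2)^{-1}\nu$ and $E=\langle r,\nu\rangle$. Then*
$$E=\|r\|^2+\sigma^{-2}\|A^*r\|^2,\qquad\langle y,\nu\rangle^2\le E\big(\|y\|^2+\sigma^{-2}\|A^*y\|^2\big)\quad(y\in\mathcal Y).\tag{2.2}$$
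*Both $\pi^{\rm A}$ and $\pi^\dagger$ are Gaussian with variance $\sigma^2(\|\nu\|^2-E)$, and $\Delta_\sigma(b)=-\langle r,\mathcal O\delta_b\rangle$. The mean $\bar\ell$ of $\pi^{\rm A}$ satisfies*
$$\bar\ell-\ell(\theta^\dagger)=\Delta_\sigma(b)+\sigma\langle\nu-r,W\rangle+O(\sigma\sqrt E).\tag{2.3}$$

*Proof.* The identity $\nu=r+\sigma^{-2}AA^*r$ and the Cauchy–Schwarz inequality give (2.2).

Put $G=AA^*(AA^*+\sigma^2)^{-1}$. By Gaussian conditioning, the approximate posterior of $A\theta$ has mean $Am_\theta+G(Y-Am_\theta)$ and covariance $\sigma^2G$. For the best posterior, replace $Y$ by $Y-\mathcal O\delta_b$. Since $\ell(\theta)=\langle\nu,A\theta\rangle$ and $G\nu=\nu-r$, the formulas follow from (2.1). The remainder in (2.3) is $-\langle A^*r,\theta^\dagger-m_\theta\rangle_{\mathbb H}$, which is bounded by (2.2). ∎

Call $s$ *cyclic* if $\{S(t)s:t>0\}$ spans a dense subspace of $\mathcal X$. For self-adjoint $\mathcal L$, this means that the eigenvalues are simple and that $s$ is orthogonal to no eigenfunction [7].

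**Proposition 2.2.** *Let $t_0>0$ and let $s$ be cyclic. Let $\nu_*$ be the annihilating filter of least norm. Then $\nu_*$ is the only annihilating filter in $\overline{\operatorname{ran}A}$, and $E\to0$ for $\nu=\nu_*$. Consequently $\mathcal B_\sigma\to0$, and for every $b$ the law $\pi^{\rm A}$ concentrates at $\ell(\theta^\dagger)$ in probability.*

*Proof.* Suppose that $c\in\mathcal X$ is orthogonal to $\mathcal Mh(t_0)$ for all $h\in C_c^\infty(0,t_0)$. Then $\langle c,S(t)s\rangle$ vanishes on $(0,t_0)$, and hence for all $t>0$ by analyticity. Thus $c=0$, so these states are dense in $\mathcal X$. For such $h$ we have $\mathcal Mh(t)=S(t-t_0)\mathcal Mh(t_0)$ on $I$. Therefore
$$\mathcal O\delta_b\in\overline{\operatorname{ran}A}\qquad\text{for every }b.\tag{2.4}$$

All annihilating filters have the same orthogonal projection onto $\overline{\operatorname{ran}A}$. By (2.4) this projection satisfies (2.1), so it is $\nu_*$. The spectral theorem now gives $E\to0$, and the rest follows from Lemma 2.1. ∎

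The approximate posterior mean applies the filter $\nu_*-r$ to the data, and $r\to0$. In the limit, it thus meets the kernel criterion of [6] with the least possible variance.

The KL divergence between the full posteriors does not detect this. It equals $\langle G\mathcal O\delta_b,\mathcal O\delta_b\rangle/(2\sigma^2)$, which by (2.4) is asymptotic to $\|\mathcal O\delta_b\|^2/(2\sigma^2)$. For the marginals, Lemma 2.1 and Proposition 2.2 give instead
$$d_{\rm KL}(\pi^{\rm A}\Vert\pi^\dagger)=d_{\rm KL}(\pi^\dagger\Vert\pi^{\rm A})=(1+o(1))\frac{\Delta_\sigma(b)^2}{2\sigma^2\|\nu_*\|^2}.\tag{2.5}$$

### 2.2 The sharp waiting time

**Assumption 2.3.** We have $\mathcal D_0=\mathcal D$ and $v=\kappa\nabla V$, so that $\mathcal L$ is self-adjoint on $\mathcal X$. Its eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$ and orthonormal eigenfunctions $\phi_k$ satisfy the following conditions.

1. $\#\{k:\lambda_k\le\lambda\}=\rho\lambda^{d/2}(1+O(\lambda^{-\epsilon_0}))$ for some $\rho,\epsilon_0>0$.
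2. $\lambda_{k+1}-\lambda_k\ge(2+\lambda_k)^{-C}$ for all $k$.
3. The coefficients $s_k=\langle s,\phi_k\rangle$ are nonzero, and $\log|s_k|=o(\lambda_k)$.

The first condition is Weyl's law with a power remainder. It holds for smooth domains and for boxes; see [5, Chapter VI] for the classical argument. In the plane, $\rho=|\mathcal D|/(4\pi\kappa)$. The other two conditions are a quantitative form of cyclicity.

**Theorem 2.4.** *Let $d=2$ and $t_0>0$, and let Assumption 2.3 hold. With $\alpha,\beta$ as in (1.2),*
$$\mathcal B_\sigma=\sigma^{\alpha+\beta+o(1)},\qquad\sup_{\|b\|\le1}d_{\rm KL}(\pi^{\rm A}\Vert\pi^\dagger)=\sigma^{2(\alpha+\beta-1)+o(1)} .$$

We prove the theorem in Section 2.3. Below, a credible interval is the equal-tailed interval of $\pi^{\rm A}$ at a fixed level in $(0,1)$.

**Corollary 2.5.** *In the setting of Theorem 2.4, let $t_*=\rho\operatorname{arcosh}(2+\sqrt5)$.*

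*(a) Suppose $t_0>t_*$. For every $b\in\mathcal X$, the divergences in (2.5) tend to zero, and*
$$\big\|\pi^{\rm A}-\mathcal N\big(\langle\nu_*,Y\rangle,\sigma^2\|\nu_*\|^2\big)\big\|_{\rm TV}\to0$$
*in probability. The coverage of the credible interval tends to its nominal level.*

*(b) Suppose $t_0<t_*$. There is a nonnegative $b\in\mathcal X$ for which the coverage has limit inferior zero. If $b$ is drawn from a Gaussian measure with covariance $(1+\mathcal L)^{-j}$, $j>1$, then the coverage averaged over $b$ tends to zero.*

*Proof.* We have $\alpha+\beta>1$ if and only if $X^2+X^4>1$, that is, $X^2>(\sqrt5-1)/2$. Since $\cosh(t_0/\rho)=(1+X^2)/(1-X^2)$, this means $t_0>t_*$. The same holds with all inequalities reversed.

In case (a), $\Delta_\sigma(b)=o(\sigma)$. The claims follow from (2.3), (2.5) and $E\to0$.

In case (b), $\mathcal B_\sigma/\sigma\to\infty$. By uniform boundedness, $\Delta_\sigma(b)/\sigma$ is unbounded for some $b$, and hence for its positive or negative part. By (2.3), the coverage tends to zero along any sequence on which this ratio diverges.

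For the last claim, write $\Delta_\sigma(b)=-\langle S(t_0)c,b\rangle$ with $c$ bounded, as in (2.9) below. Hölder's inequality in the eigenbasis gives
$$\|S(t_0)c\|\le\|c\|^{\eta/(t_0+\eta)}\|S(t_0+\eta)c\|^{t_0/(t_0+\eta)},\qquad\eta>0.\tag{2.6}$$
The Gaussian variable $\Delta_\sigma(b)$ has standard deviation
$$\|(1+\mathcal L)^{-j/2}S(t_0)c\|\ge C^{-1}\|S(t_0+\eta)c\|\ge C^{-1}\mathcal B_\sigma^{1+\eta/t_0}.$$
Taking $\eta$ small shows that $|\Delta_\sigma(b)|/\sigma\to\infty$ in probability. ∎

### 2.3 Reduction to Dirichlet series

The first ingredient is a reflection argument. It shows that the optimal filter is itself a solution of (1.1), and that this solution exists from time $0$ and not only from time $t_0$.

Put $\xi_j=\pi j/\tau$, and expand the odd extension of $g$ as $\sum_{j\ne0}g_je^{i\xi_j(t-t_0)}$. Define
$$\vartheta_j=\frac{g_j}{\langle s,(\mathcal L^2+\xi_j^2)^{-1}s\rangle},\qquad\theta_*(t)=\sum_{j\ne0}\vartheta_je^{i\xi_j(t-t_0)},\qquad b_*=\sum_{j\ne0}\vartheta_je^{-i\xi_jt_0}(\mathcal L+i\xi_j)^{-1}s .$$
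The denominators are at least $s_0^2/\xi_j^2$, so the $\vartheta_j$ decay faster than any power of $j$. Hence $\theta_*$ is smooth, real and nonzero.

**Lemma 2.6.** *Under Assumption 2.3, $A\theta_*+\mathcal O\delta_{b_*}$ is an annihilating filter. If $t_0>0$, it equals $\nu_*$.*

*Proof.* Let $\psi\in C^1(\bar I;\operatorname{dom}\mathcal L)$ with $\psi(T)=0$. For every solution $w$ of (1.1), integration by parts gives
$$\langle(\mathcal L-\partial_t)\psi,w\rangle_{\mathcal Y}=\langle\psi(t_0),w(t_0)\rangle+\int_I\theta\,\langle\psi,s\rangle\,dt.\tag{2.7}$$
Take $\psi(t)=\sum_j\vartheta_je^{i\xi_j(t-t_0)}(\mathcal L^2+\xi_j^2)^{-1}s$ for $t\in\mathbb R$. This function is odd about $t_0$ and $2\tau$-periodic, so it vanishes at $t_0$ and at $T$. Also $\langle\psi,s\rangle=g$. Thus $w_*=(\mathcal L-\partial_t)\psi$ restricts to an annihilating filter.

On all of $\mathbb R$ we have $(\partial_t+\mathcal L)w_*=(\mathcal L^2-\partial_t^2)\psi=s\theta_*$, and $w_*(0)=b_*$. Hence $w_*=\mathcal M\theta_*+\delta_{b_*}$. The last claim follows from (2.4) and Proposition 2.2. ∎

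For $c\in\mathcal X$ with coefficients $c_k=\langle c,\phi_k\rangle$, put
$$p_c(t)=\langle c,S(t)s\rangle=\sum_kc_ks_ke^{-\lambda_kt},\qquad\Phi(c)=\langle S(t_0)c,b_*\rangle .$$
Expanding in eigenfunctions gives
$$\Phi(c)=\sum_{j\ne0}\vartheta_j\,\widehat{p_c1_{[t_0,\infty)}}(i\xi_j).\tag{2.8}$$
If $p_c$ is integrable, this equals $\int_{t_0}^\infty p_c(t)\theta_*(t_0-t)\,dt$.

Call a family $c=c_\sigma$ *admissible* if $\|c\|\le C$ and
$$\Big|\int p_ch\,dt\Big|\le C\sigma\|h\|_{H^m}\qquad\text{for all }h\in C_c^\infty(0,t_0).$$
The second ingredient is the following proposition, whose proof we defer to Appendix B.1.

**Proposition 2.7.** *In the setting of Theorem 2.4, the following statements hold.*

*(a) Every admissible family satisfies $|\Phi(c)|\le\sigma^{\alpha-o(1)}$ and $\|S(t_0)c\|\le\sigma^{\beta-o(1)}$.*

*(b) If an admissible family satisfies $|\Phi(c)|\ge\sigma^{\alpha+o(1)}$, then $\|S(t_0)c\|\ge\sigma^{\beta+o(1)}$.*

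*(c) For every $\epsilon>0$ there is a family such that, for small $\sigma$,*
$$\|c\|+\|\mathcal Lc\|\le C,\qquad\sup_{[0,t_0]}|p_c|\le C\sigma,\qquad|\Phi(c)|\ge\sigma^{\alpha+\epsilon}.$$

Part (b) says that a family which attains the first bound in (a) also attains the second. This is why the exponents add exactly.

*Proof of Theorem 2.4.* Apply Lemma 2.1 to the filter $\nu$ of Lemma 2.6, and put $c=\int_IS(t-t_0)r(t)\,dt$. Then
$$\Delta_\sigma(b)=-\langle S(t_0)c,b\rangle,\qquad\mathcal B_\sigma=\|S(t_0)c\|.\tag{2.9}$$
By (2.2), $\|c\|\le C\sqrt E$. For $h\in C_c^\infty(0,t_0)$ we also have
$$\Big|\int p_c(t_0-t)h(t)\,dt\Big|=|\langle r,Ah\rangle|\le\sigma\sqrt E\,\|h\|_{\mathbb H}.$$
Thus $c/\sqrt E$ is admissible. Moreover,
$$E=\langle r,A\theta_*+\mathcal O\delta_{b_*}\rangle=\Phi(c)+O(\sigma\sqrt E).\tag{2.10}$$
Since $\alpha<1$, Proposition 2.7(a) gives $\sqrt E\le\sigma^{\alpha-o(1)}$.

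For the lower bound, let $c'\in\operatorname{dom}\mathcal L$ and $P=\sup_{[0,t_0]}|p_{c'}|$. Put $\psi(t)=(T-t)c'/\tau$ and $y=(\mathcal L-\partial_t)\psi$. By (2.7),
$$\langle y,Ah\rangle=\int_0^{t_0}p_{c'}(t_0-t)h(t)\,dt+p_{c'}(0)\int_I\frac{T-t}\tau h(t)\,dt,\qquad\langle y,\mathcal O\delta_{b_*}\rangle=\Phi(c').$$
Hence $\|A^*y\|\le CP$ and $\langle y,\nu\rangle=\Phi(c')+O(P)$. Now (2.2) yields
$$|\Phi(c')|\le C\sqrt E\,\big(\|c'\|+\|\mathcal Lc'\|+P/\sigma\big)+CP.\tag{2.11}$$
Taking $c'$ from Proposition 2.7(c), we obtain $\sqrt E=\sigma^{\alpha+o(1)}$.

By (2.10), it follows that $\Phi(c/\sqrt E)=\sigma^{\alpha+o(1)}$. Parts (a) and (b) then give $\|S(t_0)c\|/\sqrt E=\sigma^{\beta+o(1)}$. The theorem follows from (2.9) and (2.5). ∎

If only a subregion $\mathcal D_0$ is observed, extend $r$ by zero. Then (2.9) still holds and $c$ is still admissible, so $\mathcal B_\sigma\le\sigma^{\beta-o(1)}$. Since $\beta<1$, this bound alone never gives valid coverage. The additional factor $\sigma^\alpha$ comes from Lemma 2.6.

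### 2.4 Other dimensions and zero delay

**Proposition 2.8.** *Let Assumption 2.3 hold.*

*(a) If $d=1$ and $t_0>0$, then $\mathcal B_\sigma=O(\sigma^2)$.*

*(b) If $d\ge3$ and $t_0>0$, then $\mathcal B_\sigma\to0$, but $\mathcal B_\sigma=\sigma^{o(1)}$.*

*(c) If $d\ge2$ and $t_0=0$, then $\liminf\mathcal B_\sigma>0$.*

The proof is in Appendix B.2. Arguing as in Corollary 2.5, every positive delay gives valid coverage in one dimension. For $d\ge3$, no finite delay gives valid coverage for all $b$. Part (c) shows that the delay is what causes the correction.

## 3 Example

Let $\mathcal D=(0,1)\times(0,l)$, $v=0$ and $V=0$. The eigenvalues are $\pi^2\kappa(i^2+j^2/l^2)$ for $i,j\in\mathbb N_0$. Counting lattice points gives Assumption 2.3(1). Suppose that $l^{-2}$ is irrational and not a Liouville number, which is true for almost every $l$. Then nonzero integer combinations of $1$ and $l^{-2}$ are bounded below by a negative power of their largest coefficient. This gives Assumption 2.3(2).

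As in [6], let $s$ be an isotropic Gaussian profile centred at $x^{(0)}$. Each $s_k$ is, up to normalisation, a product of two cosine coefficients of one-dimensional Gaussians $f$. Integration by parts gives
$$\int_0^lf(x)\cos\frac{\pi jx}l\,dx=\Big(\frac l{\pi j}\Big)^2\big((-1)^jf'(l)-f'(0)\big)+O(j^{-4}).$$
Each of these coefficients, and each of $f'(l)\pm f'(0)$, is a nonzero analytic function of the centre of $f$. If the coordinates of $x^{(0)}$ avoid a countable set, then $|s_k|\ge C^{-1}(1+\lambda_k)^{-2}$. This gives Assumption 2.3(3).

Take $l^{-2}=\sqrt2$, together with the diffusivity $\kappa=0.05$ and the Matérn prior of [6]. Then $\rho\approx1.34$, and Theorem 2.4 gives the following values.

| Delay $t_0$ | $0.1$ | $1$ | $t_*\approx2.84$ | $4$ |
|---|---|---|---|---|
| Bias exponent $\alpha+\beta$ | $0.025$ | $0.31$ | $1$ | $1.33$ |

At the delay $0.1$ used in [6], the correction is very slow. At the delay $t_*$, the model error is still large: its mean has not decayed at all, and its slowest nonconstant mode retains about a quarter of its amplitude.

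## 4 Conclusion

We showed that a posterior which ignores an initial condition can correct itself on the observation window, although the observed model error does not vanish. Under a controllability condition, any delay gives consistency. For reversible, nondegenerate planar media observed in full, valid coverage sets in at the explicit time $t_*$. If the equation already holds for longer than $t_*$ before the first measurement, then it suffices to start the model that much earlier.

The sharp threshold requires Assumption 2.3. We have not verified its gap condition for general domains, and we do not decide the case $t_0=t_*$. The experiment in [6], which has a circulating flow and eight point sensors, lies outside our assumptions. It would be of interest to know whether any finite delay gives valid coverage for circulating flows or partial observations, where the reflection argument of Lemma 2.6 is not available.

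## Appendix A. Technical lemmas

Call a sequence $\Lambda=(\lambda_k)_{k\ge0}$ *regular* if $\lambda_0=0$, $\lambda_k=k+O(k^\gamma)$ for some $0<\gamma<1$, and $\lambda_{k+1}-\lambda_k\ge(2+k)^{-C}$. In particular, $\mathbb N_0$ is regular.

For $a\ge0$, let $\mathcal F_a(\Lambda)$ consist of the measurable functions $p$ on $[0,\infty)$ such that $p(t)=\sum_kp_ke^{-\lambda_kt}$ for $t\ge a$ and
$$\|p\|_a:=\sup_{[0,a]}|p|+\sum_k|p_k|e^{-\lambda_ka}<\infty .$$
The coefficients $p_k$ are unique, and these spaces increase with $a$.

The next lemma exchanges two regular sequences by a causal convolution. Causality ensures that smallness on an initial interval is preserved.

**Lemma A.1.** *Let $\Lambda,\Lambda'$ be regular and let $\eta>0$. There are a probability density $\chi$ on $[0,\eta]$, real functions $K,K'\in L^1(0,\infty)$, and $\gamma'<1$ with the following properties.*

1. $K*K'=\chi*\chi$.
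2. *For real $\xi$, both $|\hat K(i\xi)|$ and $|\hat K'(i\xi)|$ are at least $C^{-1}e^{-2|\xi|^{\gamma'}}$.*
3. *For every $a\ge0$, convolution with $K$ is bounded from $\mathcal F_a(\Lambda)$ to $\mathcal F_{a+\eta}(\Lambda')$. Convolution with $K'$ is bounded from $\mathcal F_a(\Lambda')$ to $\mathcal F_{a+\eta}(\Lambda)$.*

*Proof.* Take a common exponent $\gamma$ for the two sequences, and fix $\gamma'\in(\gamma,1)$.

*Step 1: a ratio of products.* Put
$$\Pi(z)=\prod_{k\ge1}\frac{1+z/\lambda_k}{1+z/\lambda_k'},\qquad d_\Lambda(z)=\min\{1,\operatorname{dist}(-z,\Lambda)\}.$$
We claim that
$$|\Pi(z)|\le C\exp\big(C|z|^\gamma\log(2+|z|)\big)\,\frac{d_\Lambda(z)}{d_{\Lambda'}(z)}.\tag{A.1}$$
The $k$th factor equals
$$1+\frac{z(\lambda_k'-\lambda_k)}{\lambda_k(z+\lambda'_k)}.$$
Thus the product converges to a meromorphic function, and (A.1) holds on bounded sets.

Let $|z|$ be large, and put $J=\{k\ge1:|z+k|\le C_1|z|^\gamma\}$ with $C_1$ a large constant. For $k\notin J$, both $|z+\lambda_k|$ and $|z+\lambda_k'|$ are at least $|z+k|/2>1$. The logarithm of the modulus of the product over these indices is at most
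$$C\sum_{k\notin J}\frac{|z|k^{\gamma-1}}{|z+k|}\le C|z|^\gamma\log|z|,$$
as one sees by splitting the sum at $|z|/2$ and $2|z|$.

The set $J$ has $O(|z|^\gamma)$ elements. For $k\in J$ we have $\lambda_k'/\lambda_k\le2$ and $|z+\lambda_k|\le|z|$. By the gap condition, $|z+\lambda_k'|\ge|z|^{-C}$ for all but the nearest pole. Keeping the factors of the nearest zero and the nearest pole proves (A.1). The same bound holds for $1/\Pi$ with the sequences exchanged.

*Step 2: a multiplier.* We construct a probability density $\chi$ on $[0,\eta]$ such that
$$|\hat\chi(z)|\le Ce^{\eta(\operatorname{Re}z)_--|z|^{\gamma'}},\qquad|\hat\chi(i\xi)|\ge C^{-1}e^{-|\xi|^{\gamma'}}.\tag{A.2}$$
Let $\varphi_0\ne0$ be even, nonnegative, supported in $[-\eta/4,\eta/4]$, and of Gevrey order in $(1,1/\gamma')$. Then $\varphi=\varphi_0*\varphi_0$ satisfies
$$\hat\varphi(i\xi)\ge0,\qquad|\hat\varphi(z)|\le Ce^{\eta|\operatorname{Re}z|/2-2|z|^{\gamma'}}.$$
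Multiply $\varphi$ by the symmetric stable density with characteristic function $e^{-|\xi|^{\gamma'}}$. The transform of the product is
$$\frac1{2\pi}\int\hat\varphi(z-i\xi)\,e^{-|\xi|^{\gamma'}}d\xi .$$
Translate the product by $\eta/2$ and normalise it. Both bounds in (A.2) follow from subadditivity of $|\cdot|^{\gamma'}$. The lower bound also uses $\hat\varphi(i\xi)\ge0$.

*Step 3: the kernels.* Define $K$ and $K'$ by $\hat K=\hat\chi\Pi$ and $\hat K'=\hat\chi/\Pi$. These functions are holomorphic and rapidly decreasing on a half-plane $\operatorname{Re}z\ge-\epsilon$. Hence $K$ and $K'$ are continuous, vanish for $t<0$, and decay exponentially. Properties 1 and 2 follow from the definitions, (A.1) and (A.2).

Let $e_j(t)=e^{-\lambda_jt}1_{t\ge0}$. Since $|z+\lambda_j|\ge d_\Lambda(z)$, the transforms of $K$ and of every $K*e_j$ are bounded, uniformly in $j$, by
$$C\exp\big(\eta(\operatorname{Re}z)_--\tfrac12|z|^{\gamma'}\big)/d_{\Lambda'}(z).$$
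For $t\ge\eta$, move the inversion contour to the left, through the midpoints between consecutive points of $-\Lambda'$. The remaining integrals tend to zero. The residue of the transform at $-\lambda_k'$ is at most $C\exp(\eta\lambda_k'-\frac12(\lambda'_k)^{\gamma'})$ in modulus. Thus $K$ and the functions $K*e_j$ form a bounded subset of $\mathcal F_\eta(\Lambda')$.

For $p\in\mathcal F_a(\Lambda)$ we have
$$K*p=\int_0^ap(t')K(\cdot-t')\,dt'+\sum_jp_je^{-\lambda_ja}(K*e_j)(\cdot-a).$$
This proves property 3 for $K$. The proof for $K'$ is symmetric. ∎

## Appendix B. Deferred proofs

### B.1 Proof of Proposition 2.7

Rescale time so that $\rho=1$. Then $\Lambda=(\lambda_k)$ is regular and $X=\tanh(t_0/2)$. We use Lemma A.1 with $\Lambda'=\mathbb N_0$ and $0<\eta<t_0/4$. Constants may depend on $\eta$. Put $n=\log(1/\sigma)$.

We use the two-constants theorem [15] in the following form. Suppose that a holomorphic function on a domain is bounded by $1$, and by $\varepsilon\le1$ on a part of the boundary whose harmonic measure is $\omega$. Then the function is bounded by $\varepsilon^\omega$.

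For $t>0$, the harmonic measure of the slit $[e^{-t},1)$ in $\mathbb D$ is
$$\omega_t(u)=\frac2\pi\operatorname{Re}\arcsin Z,\qquad Z=\tanh(t/2)\,\frac{1+u}{1-u}.$$
It equals $1$ on the slit. Put $\alpha(t)=\omega_t(0)$ and $\beta(t)=\omega_t(-e^{-t})$, so that $\alpha=\alpha(t_0)$ and $\beta=\beta(t_0)$. We have
$$\omega_t>\alpha(t)>\beta(t)\ \text{ on }(0,1),\qquad\omega_t\ge\beta(t)\ \text{ on }\{|u|\le e^{-t}\}.\tag{B.1}$$
For the second claim, note that $Z$ ranges over the disc with diameter $[\tanh^2(t/2),1]$. On this disc,
$$\sin\operatorname{Re}\arcsin Z=\tfrac12\big(|Z+1|-|Z-1|\big)\ge1-|Z-1|\ge\tanh^2(t/2).$$

*Step 1: passage to a power series.* Let $c$ be admissible. Every derivative of $p_c$ is bounded on $[\eta/2,\infty)$, uniformly in $\sigma$. Take $\varphi\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,M-1$. For $t\in[\eta,t_0]$ and small $h>0$,
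$$|p_c(t)|\le\Big|\int p_c(t-ht')\varphi(t')\,dt'\Big|+Ch^M\le C\sigma h^{-m-1}+Ch^M .$$
Choose $h=\sigma^{1/M}$. Since $M$ is arbitrary, the function $p=p_c1_{[\eta,\infty)}$ satisfies $\sup_{[0,t_0]}|p|\le\sigma^{1-o(1)}$. Also $\|p\|_\eta\le C$.

Put $q=K*p$. By causality, $\sup_{[0,t_0]}|q|\le\sigma^{1-o(1)}$. By Lemma A.1, $q(t)=Q(e^{2\eta-t})$ for $t\ge2\eta$, where $Q$ is holomorphic and bounded by $C$ on $\mathbb D$. With $t_-=t_0-2\eta$, the two-constants theorem gives
$$|Q|\le\sigma^{\omega_{t_-}-o(1)}\quad\text{uniformly on }\mathbb D.\tag{B.2}$$
For fixed $a\ge t_0$, Cauchy's estimates give
$$\|q\|_a\le C\sup\big\{|Q(u)|:u\in[0,1)\text{ or }|u|\le e^{3\eta-a}\big\}+\sigma^{1-o(1)}.\tag{B.3}$$

*Step 2: a bound for $\Phi$.* We claim that, for fixed $a\ge t_0$,
$$|\Phi(c)|\le\sigma^{-o(1)}\big(\|q\|_a+\sigma\big).\tag{B.4}$$
By (2.8), $\Phi(c)$ differs from $\sum_j\vartheta_j\hat p(i\xi_j)$ by at most $\sigma^{1-o(1)}$. Since $\sum_j|\vartheta_j|<\infty$, it suffices to bound $\hat p(i\xi)$ uniformly for $|\xi|\ge\pi/\tau$.

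Suppose first that $|\xi|\le n\log n$. Then $|\hat K(i\xi)|\ge e^{-o(n)}$ by Lemma A.1. The required bound follows from $\hat q=\hat K\hat p$ and $|\hat q(i\xi)|\le(a+1/|\xi|)\|q\|_a$.

For larger $|\xi|$, consider
$$F(z)=e^{\eta z}\hat p(z)=\sum_k\frac{c_ks_ke^{-\lambda_k\eta}}{z+\lambda_k}.$$
This function is bounded by $C$ for $|\operatorname{Im}z|\ge1$. On the line $\operatorname{Re}z=2n/t_0$, splitting its defining integral at $t_0$ gives $|F|\le\sigma^{1-o(1)}$. Apply the two-constants theorem in the quadrants $\{\operatorname{Re}z<2n/t_0,\ \pm\operatorname{Im}z>1\}$. The vertical side has harmonic measure $1-O(n/|\xi|)$ at $i\xi$. Thus $|\hat p(i\xi)|\le\sigma^{1-o(1)}$ uniformly for $|\xi|>n\log n$. This proves (B.4).

*Step 3: proof of (a).* Given $\epsilon>0$, take $a$ so large that $\omega_{t_-}\ge\alpha(t_-)-\epsilon$ on the disc in (B.3). Then (B.1)–(B.4) give $|\Phi(c)|\le\sigma^{\alpha(t_-)-\epsilon-o(1)}$. Since $\epsilon$ and $\eta$ are arbitrary, the first bound follows.

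Next take $a=t_0+\eta$. By (B.1)–(B.3), $\|q\|_{t_0+\eta}\le\sigma^{\beta(t_-)-o(1)}$. The function $K'*q=\chi*\chi*p$ has Dirichlet coefficients $c_ks_k\hat\chi(-\lambda_k)^2$, and $\hat\chi(-\lambda_k)\ge1$. Assumption 2.3(3) and Lemma A.1 therefore give
$$\|S(t_0+3\eta)c\|\le C\sum_k|c_ks_k|e^{-\lambda_k(t_0+2\eta)}\le C\|q\|_{t_0+\eta}.$$
Apply (2.6) with $3\eta$ in place of $\eta$, and let $\eta\to0$. This proves the second bound.

*Step 4: proof of (b).* Suppose that $\|S(t_0)c\|\le\sigma^{\beta+3\epsilon}$ along a sequence $\sigma\to0$, for some $\epsilon>0$ with $\beta+3\epsilon<1$. We work along this sequence. By Step 1 and the Cauchy–Schwarz inequality, $\|p\|_{t_0}\le C\sigma^{\beta+3\epsilon}$. Lemma A.1 then gives $|Q|\le C\sigma^{\beta+3\epsilon}$ on $\{|u|\le e^{-t_0}\}$.

Choose a closed disc $B\subset\{|u|<e^{-t_0}\}$ near $-e^{-t_0}$ on which $\omega_{t_0}<\beta+\epsilon$. Since $\omega_{t_-}\le\omega_{t_0}$, we have $|Q|\le\sigma^{\omega_{t_-}+\epsilon}$ on $B$ for small $\sigma$.

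Let $\omega_B$ be the harmonic measure of $\partial B$ in $\mathbb D\setminus([e^{-t_0},1)\cup B)$, extended by $0$ on the slit and by $1$ on $B$. It does not depend on $\eta$, and $\omega_B(0)>0$. The maximum principle for $n^{-1}\log|Q|+\omega_{t_-}$ improves (B.2) to
$$|Q|\le\sigma^{\omega_{t_-}+\epsilon\omega_B-o(1)} .$$

By (B.1) and continuity, there are $\epsilon',u_0>0$, independent of $\eta$, such that
$$\omega_{t_0}+\epsilon\omega_B\ge\alpha+2\epsilon'\quad\text{on }[0,1)\cup\{|u|\le u_0\}.$$
On this set, $\omega_{t_-}\to\omega_{t_0}$ uniformly as $\eta\to0$. Taking $\eta$ small and $a$ large in (B.3) and (B.4) gives $|\Phi(c)|\le\sigma^{\alpha+\epsilon'-o(1)}$. This contradicts the hypothesis of (b).

*Step 5: proof of (c).* Put $t_+=t_0+3\eta$ and
$$f_0(t)=\sigma\cosh\Big(\frac{2n}\pi\arccos\big(\tanh(t_+/2)\coth(t/2)\big)\Big).$$
Because $\cosh$ is even, $Z\mapsto\cosh(\frac{2n}\pi\arccos Z)$ is holomorphic on $\operatorname{Re}Z>0$. There $|\operatorname{Re}\arccos Z|\le\pi/2$. Hence $f_0$ is a holomorphic function of $u=e^{-t}\in\mathbb D$, bounded by $1$. On the real axis,
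$$|f_0|\le\sigma\ \text{ on }(0,t_+],\qquad\tfrac12\sigma^{\Omega}\le f_0\le\sigma^{\Omega}\ \text{ on }(t_+,\infty),\tag{B.5}$$
where $\Omega(t)=\omega_{t_+}(e^{-t})$. On $(t_+,\infty)$, the function $\Omega$ is strictly convex and decreases to $\alpha(t_+)$, and $\Omega'$ decays exponentially.

For a number $\mu>0$ to be chosen, put
$$f(t)=f_0(t+\eta)e^{-\lceil\mu n\rceil t},\qquad t\ge0 .$$
By Cauchy's estimates, $f$ is bounded in $\mathcal F_0(\mathbb N_0)$ uniformly in $\sigma$. Lemma A.1 gives
$$(K'*f)(t+2\eta)=\sum_kp_ke^{-\lambda_kt}\quad(t\ge0),\qquad\sum_k|p_k|e^{\eta\lambda_k}\le C .$$
Set $c_k=p_k/s_k$. Then $\|c\|+\|\mathcal Lc\|\le C$ by Assumption 2.3(3). By causality and (B.5), $|K'*f|\le C\sigma$ on $[0,t_0+2\eta]$. In particular, $\sup_{[0,t_0]}|p_c|\le C\sigma$.

Since $K'$ and $f$ are integrable, (2.8) and Fubini's theorem give
$$\Phi(c)=\int_0^\infty f(t)\Psi(t)\,dt+O(\sigma),\qquad\Psi(t)=\int_0^\infty K'(t')\,\theta_*(t_0+2\eta-t-t')\,dt' .$$
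The function $\Psi$ is real, continuous and periodic, and does not depend on $\sigma$ or $\mu$. It is nonzero, because $\hat K'$ has no zero on the imaginary axis.

Choose a large $t_1$ with $\Psi(t_1)\ne0$, and set $\mu=-\Omega'(t_1+\eta)$. On $t\ge t_0+2\eta$, the function $\Omega(t+\eta)+\mu t$ has a unique minimum at $t_1$ and grows linearly. Its minimum value $e_1$ tends to $\alpha(t_+)<1$ as $t_1\to\infty$, so we may assume $e_1<1$.

Fix a neighbourhood of $t_1$ on which $\Psi$ has one sign and is bounded away from zero. By (B.5), its contribution to the integral has modulus $\sigma^{e_1+o(1)}$. The rest of the integral is smaller by a positive power of $\sigma$. Hence $|\Phi(c)|=\sigma^{e_1+o(1)}$. Taking $\eta$ small and then $t_1$ large makes $e_1<\alpha+\epsilon$. ∎

### B.2 Proof of Proposition 2.8

We keep the notation of the proof of Theorem 2.4. The admissibility of $c/\sqrt E$ and the relations (2.9)–(2.11) hold in every dimension, and these relations also hold for $t_0=0$. In particular,
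$$E\le\|b_*\|\,\mathcal B_\sigma+C\sigma\sqrt E.\tag{B.6}$$

(a) For Sturm–Liouville eigenvalues and every $\eta>0$, the functions $e^{-\lambda_kt}$ have a biorthogonal family in $L^2(0,\eta)$ with norms at most $Ce^{\eta\lambda_k}$ [8]. Take $5\eta<t_0$. Convolve this family with a smooth probability density supported in $(\eta,2\eta)$, and renormalise. This gives a biorthogonal family in $C_c^\infty(0,t_0)$ with $H^m$ norms at most $Ce^{3\eta\lambda_k}$.

Admissibility now yields $|c_ks_k|\le C\sigma\sqrt E\,e^{3\eta\lambda_k}$. By Assumption 2.3(3), $\mathcal B_\sigma\le C\sigma\sqrt E$. Then (B.6) gives $\sqrt E\le C\sigma$, which proves (a).

(b) By Assumption 2.3(1), there is $\gamma<1$ such that $[x,x+x^\gamma)$ contains at least $C^{-1}x^{\gamma+d/2-1}$ eigenvalues for large $x$. Fix any $\rho'>0$. Partition the half-line into a long initial interval followed by intervals of this form. In each interval, select as many eigenvalues as it contains points of $\mathbb N_0/\rho'$, and include $\lambda_0$. After multiplication by $\rho'$, the selected eigenvalues form a regular sequence.

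Step 5 of Appendix B.1 applies to this subsequence, with all other coefficients of $c$ set to zero. By (2.11),
$$\sqrt E\ge\sigma^{\alpha'+o(1)},\qquad\alpha'=\frac2\pi\arcsin\tanh\frac{t_0}{2\rho'} .$$
Letting $\rho'\to\infty$ gives $E=\sigma^{o(1)}$. The claim follows from (B.6) and Proposition 2.2.

(c) For $t_0=0$ we have $\langle b_*,\phi_k\rangle=s_kF(\lambda_k)$, where $F(z)=\sum_j\vartheta_j/(z+i\xi_j)$. The function $F$ is nonzero, bounded and holomorphic on $\operatorname{Re}z>1$, and tends to zero along the real axis. Since $\sum_{k\ge1}1/\lambda_k=\infty$, the Blaschke condition shows that $F$ cannot vanish at every $\lambda_k$. Hence $F(\lambda_k)\ne F(\lambda_{k'})$ for some $k,k'$.

The vector $c'=\phi_k/s_k-\phi_{k'}/s_{k'}$ satisfies $p_{c'}(0)=0$ and $\Phi(c')\ne0$. By (2.11), $E$ is bounded away from zero. The claim follows from (B.6). ∎
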